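# Dwell Time and Accuracy in Two-Mode Switched Affine Systems with a Singular Average: $p$-Norm versus Polytopic Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the smallest ultimate bound $\rho(T)$ that any switching law with dwell time $T$ can achieve at an operating point of a two-mode switched affine system. The average matrix is not required to be Hurwitz. Instead, a weighted $p$-norm is assumed to decrease along all nearby averages, at a rate that may vanish on the kernel of that matrix. For $1<p<\infty$, we give a necessary and sufficient frequency-domain condition for global practical stabilizability. When the condition holds, we determine $\rho(T)$ up to constant factors as $T\to0$: it has order $T^\alpha$ for a rational $\alpha\in[1/2,1]$. These results use one structural hypothesis, which is automatic unless $p$ is an even integer and the kernel has dimension at least two. For a one-dimensional kernel, only the exponents $1$ and $2/3$ occur. For polytopic norms, in contrast, a one-dimensional kernel already permits every rational exponent in $(0,1]$, as well as arbitrarily slow decay of $\rho(T)$.

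**Index Terms**—Switched affine systems, dwell-time switching, practical stabilization, fundamental limitations.

## I. Introduction

A switched affine system is usually operated at a point where none of its subsystems is at rest. If consecutive switches must be separated by a *dwell time* $T$, the state can only be held in a neighborhood of that point. Two questions then precede any design. Can the neighborhood be made arbitrarily small by reducing $T$? If so, how small can it be for a given $T$?

Most available results assume that the operating point is an equilibrium of an average system whose matrix is Hurwitz. For example, [1] constructs quadratic switching rules under this assumption, and [2] regularizes a steepest-decrease rule to obtain a positive dwell time. More recently, [3] derives guaranteed costs from Lyapunov–Metzler inequalities; [4] studies signals that do not depend on the initial state; and [5] shows that the rule of [2] can fail with a polytopic Lyapunov function. The starting point of the present work is [6], which extends that rule to weighted $p$-norms and shows that polytopic certificates for a Hurwitz average can be smoothed. These works do not identify the best accuracy achievable over all switching laws.

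Less is known without the Hurwitz assumption. Local sufficient conditions are given in [7]. The closest work is [8], which gives global sufficient conditions for a singular average, with any number of modes and unconstrained switching. With two modes, those conditions require a one-dimensional kernel that is shared by both modes and driven directly by the affine terms. The general case of a kernel that is not shared is left open in [8, Remark 2].

This work answers both questions for two-mode systems under a weakened form of the $p$-norm inequality of [6]. For $1<p<\infty$, Theorem II.3 characterizes practical stabilizability and gives the order of the optimal ultimate bound. Its one additional hypothesis is a restriction only when $p$ is even and the kernel has dimension at least two. The theorem covers systems whose linearization is not stabilizable. Theorem IV.1 shows that for $p=\infty$ there is neither a semialgebraic criterion nor a general rate. Thus, once the average is singular, smooth and polytopic Lyapunov functions describe very different classes of systems.

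Several tools are classical. We use a transformation of Goh type [9] and a frequency function related to the $\pi$-test of periodic control [10]. The resulting drift is akin to the quadratic obstructions of [11], and the resulting damping is known in power electronics as natural balancing [12]. The polytopic constructions use bilinear realizations of polynomial cascades [13] and competing integrals of the kind found in [14].

Section II states the problem and the main theorem, and Section III proves it. Section IV treats polytopic norms. Section V presents examples, and Section VI concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\lceil s\rfloor^{q}:=|s|^q\operatorname{sign}s$. The one-sided derivative of $\Psi$ at $x$ in direction $v$ is $D^+\Psi(x;v)$. The constants $c,C>0$, and those in $O(\cdot)$, may change between lines and do not depend on $T$, the signal or the initial state. We write $f\asymp h$ if $cf\le h\le Cf$, for all small $T$ when these are functions of $T$. A function $\beta(r,t)$ is of class $\mathcal{KL}$ if it is nondecreasing in $r$, nonincreasing in $t$, and tends to zero as $r\to0^+$ and as $t\to\infty$.

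## II. Stabilization via Weak $p$-Norm Lyapunov Functions

### A. Problem Statement

Consider $\dot x=A_\sigma x+b_\sigma$, with $x\in\mathbb R^n$, $\sigma\in\{1,2\}$ and $b_1,b_2\ne0$. The operating point is the origin. Throughout, $\lambda_1b_1+\lambda_2b_2=0$ for some $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2=1$. Otherwise, some linear function increases at a positive rate in both modes near the origin, and no solution remains there.

With $A:=\lambda_1A_1+\lambda_2A_2$, $B:=A_1-A_2$ and $b:=b_1-b_2$, the system reads
$$\dot x=Ax+u(Bx+b),\qquad u\in\{\lambda_2,-\lambda_1\}.\tag{1}$$
Let $\mathcal U_T$ be the set of such signals made of constant pieces of length at least $T$.

The *optimal ultimate bound* $\rho(T)\in[0,\infty]$ is the infimum of the numbers $\varepsilon$ for which some $\beta\in\mathcal{KL}$ has the following property: for each $x(0)$ there is $u\in\mathcal U_T$ with
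$$\|x(t)\|\le\beta(\|x(0)\|,t)+\varepsilon\qquad\forall t\ge0.\tag{2}$$
The system is *practically stabilizable* if $\rho(T)\to0$ as $T\to0^+$. Since $u$ may depend arbitrarily on $x(0)$, a lower bound on $\rho$ applies to every feedback law.

**Assumption 1.** For a given $p\in(1,\infty]$, there exist a full column rank matrix $R$ and $\gamma>0$ such that $\Psi(x):=\|Rx\|_p$ satisfies
$$D^+\Psi\big(x;(A+sB)x\big)\le-\gamma\frac{\|Ax\|^2}{\|x\|}\qquad\forall x\ne0,\ |s|\le\gamma.\tag{3}$$

If $A$ is Hurwitz, Assumption 1 holds for every finite $p$, by [6, Theorem II.1] and continuity in $s$. It also holds with $p=2$ if some $P>0$ satisfies $A_i^\top P+PA_i\le0$ for $i=1,2$ and $\ker(A^\top P+PA)=\ker A$.

Under Assumption 1, $e^{tA}$ is bounded for $t\ge0$. Hence $\mathbb R^n=\mathcal Z\oplus\operatorname{im}A$, where $\mathcal Z:=\ker A$. On $\operatorname{im}A$, inequality (3) gives $D^+\Psi(x;Ax)\le-c\Psi(x)$, so the restriction of $A$ to that subspace is Hurwitz.

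Let $\Pi$ be the projection onto $\mathcal Z$ along $\operatorname{im}A$, and define
$$G(\omega):=-(1+\omega^2)\,\Pi BA(\omega^2I+A^2)^{-1},\qquad g(\omega):=G(\omega)b,\qquad\bar b:=\Pi b.\tag{4}$$
The function $G$ is rational in $\omega^2$ and extends without poles to $[0,\infty]$. In particular, it is Lipschitz, $G(\omega)=G(0)+O(\omega^2)$, and $G(\omega)=G(\infty)+O(\omega^{-2})$.

### B. Consequences of Smoothness

For finite $p$, the norm $\Psi$ is strictly convex and continuously differentiable away from the origin. This constrains the action of $B$ on $\mathcal Z$.

**Lemma II.1.** *Suppose Assumption 1 holds with $p<\infty$.*

*a) If $\dim\mathcal Z\le1$, or if $p$ is not an even integer, then $\Pi B\Pi=0$.*

*b) If $\operatorname{rank}[A\ B\ b]=n$ and $\mathcal Z\cap\ker B\ne\{0\}$, then $\mathcal Z\cap\ker B$ is a line $\mathbb Re$. Moreover, some row vector $\ell$ satisfies $\ell A=\ell B=0$, $\ell e=1$ and $\ell b\ne0$.*

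*Proof.* Suppose $|s|\le\gamma$, $z\ne0$ and $(A+sB)z=0$. For any $x$ and $t\ge0$, the function $h\mapsto\Psi(z+hx)-\Psi(z+he^{t(A+sB)}x)$ is nonnegative and vanishes at $h=0$. Its derivative there is zero, which yields
$$\nabla\Psi(z)^\top(A+sB)=0.\tag{5}$$

a) Let $J:=\Pi B\Pi$ and $0\ne z\in\mathcal Z$. By (5), $\nabla\Psi(z)^\top\Pi=\nabla\Psi(z)^\top$. Applying (3) at $z$ with both signs of $s$ then gives $\nabla\Psi(z)^\top Jz=0$. Since $\nabla\Psi(z)^\top z>0$, this settles the case $\dim\mathcal Z\le1$.

Otherwise, restrict the rows of $R$ to $\mathcal Z$, discard the zero ones, and group those that are proportional. We obtain
$$\sum_k\kappa_k\lceil r_kz\rfloor^{p-1}\,r_kJz=0\qquad\forall z\in\mathcal Z,$$
where $\kappa_k>0$ and the functionals $r_k$ are pairwise nonproportional.

Choose $z$ in the kernel of $r_k$ and of no other functional in the list, and any $y\in\mathcal Z$ with $r_ky=1$. Along $z+ty$, all other terms are analytic at $t=0$. Hence so is $\lceil t\rfloor^{p-1}(r_kJz+t\,r_kJy)$. As $p$ is not even, this forces $r_kJy=0$. Such vectors $y$ span $\mathcal Z$, and the $r_k$ separate its points, so $J=0$. This argument is an instance of the familiar rigidity of $L^p$ isometries [15].

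b) By (5), the gradient at any nonzero point of $\mathcal Z\cap\ker B$ lies in the left kernel of $[A\ B]$. By the rank condition, that left kernel is a line not orthogonal to $b$. By strict convexity, independent vectors have independent gradients. Thus $\mathcal Z\cap\ker B=\mathbb Re$ with $\Psi(e)=1$, and $\ell:=\nabla\Psi(e)^\top$ has the stated properties. ∎

The next lemma shows that oscillation at any frequency damps the kernel directions on which $B$ acts.

**Lemma II.2.** *Suppose Assumption 1 holds with $p<\infty$, and $\Pi B\Pi=0$. Then, for all $\omega\in[0,\infty]$ and $0\ne z\in\mathcal Z$,*
$$\nabla\Psi(z)^\top G(\omega)Bz\le-c\,\|Bz\|^2/\|z\|.$$

*Proof.* Fix $\omega\in(0,\infty)$, and put $L:=2\pi/\omega$ and $v:=(\mathrm i\omega I-A)^{-1}Bz$. As $\delta\to0$, the solution of $\dot x=(A+\delta\cos(\omega t)B)x$ from $z+\delta\operatorname{Re}v$ satisfies
$$x(t)=z+\delta\operatorname{Re}(e^{\mathrm i\omega t}v)+O(\delta^2)\quad\text{on }[0,L].$$
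Hence $x(L)-x(0)=O(\delta^2)$. Integrating $\Pi\dot x$ gives
$$\Pi(x(L)-x(0))=\tfrac12L\delta^2\operatorname{Re}\Pi Bv+O(\delta^3).$$
Since $\nabla\Psi$ is continuous at $z$ and $\nabla\Psi(z)^\top\Pi=\nabla\Psi(z)^\top$,
$$\Psi(x(L))-\Psi(x(0))=\frac{L\delta^2}{2(1+\omega^2)}\nabla\Psi(z)^\top G(\omega)Bz+o(\delta^2).$$
By (3), the left-hand side is at most $-\gamma L\delta^2\|Av\|^2/(2\|z\|)+o(\delta^2)$.

Finally, $Bz\in\operatorname{im}A$, so $\|Bz\|^2\le C(1+\omega^2)\|Av\|^2$ with $C$ independent of $\omega$. This proves the claim on $(0,\infty)$. The endpoints follow by continuity. ∎

### C. The Optimal Ultimate Bound

A probability measure $\nu$ on $(0,\infty]$ will describe how the oscillation of the state is distributed over frequencies. Its atom at infinity represents the switching ripple. Define
$$\Delta(\nu):=\operatorname{dist}\Big(\int g\,d\nu,\ \mathbb R\bar b\Big),\qquad\mathcal W(\nu):=\int\Big(1+\frac{\|\bar b\|^2}{\omega^2}\Big)d\nu,$$
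$$\rho_0(T):=\inf_{\nu:\ \nu(\{\infty\})>0}\left\{\Delta(\nu)+T\sqrt{\frac{\mathcal W(\nu)}{\nu(\{\infty\})}}\right\}.\tag{6}$$

Only measures with at most $n+3$ atoms are needed in (6). Indeed, the mean of an integrable vector function lies in the convex hull of its range. Carathéodory's theorem therefore applies to $(g(\omega),\|\bar b\|^2\omega^{-2})$ and the restriction of $\nu$ to $(0,\infty)$. Note also that $T\le\rho_0(T)\le C$ for $T\le1$.

**Theorem II.3.** *Suppose Assumption 1 holds with $p\in(1,\infty)$. If $p$ is an even integer and $\dim\ker A\ge2$, suppose also that $\Pi B\Pi=0$. Then (1) is practically stabilizable if and only if*
$$\operatorname{rank}[A\ B\ b]=n\qquad\text{and}\qquad\operatorname{conv}g([0,\infty])\cap\mathbb R\bar b\ne\emptyset.\tag{7}$$
*In that case, there is a rational $\alpha\in[1/2,1]$ such that*
$$\rho(T)\asymp\rho_0(T)\asymp T^\alpha.$$
*If, in addition, $\bar b=0$, then $\alpha\ge2/3$.*

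The proof is given in Section III. For a simple zero eigenvalue, $g$ can be regarded as a scalar function, and the exponent can be read from its graph.

**Corollary II.4.** *Suppose Assumption 1 holds with $p\in(1,\infty)$, $\dim\ker A=1$ and $\operatorname{rank}[A\ B\ b]=n$.*

*a) If $\bar b\ne0$, or $g(\infty)=0$, or $g$ takes both signs, then $\rho(T)\asymp T$.*

*b) If $\bar b=0$ and $g$ has no zero in $[0,\infty]$, then the system is not practically stabilizable.*

*c) In all remaining cases, $\rho(T)\asymp T^{2/3}$.*

*Proof.* In case a), some $\nu$ with at most two atoms, one of them at infinity, has $\Delta(\nu)=0$. In case b), (7) fails. In case c), (7) holds and $\bar b=0$, so $\alpha\ge2/3$. Moreover, $\Delta(\nu)\ge\|g(\infty)\|\,\nu(\{\infty\})$, and hence
$$\rho_0(T)\ge\inf_{m>0}\big(cm+T/\sqrt m\big)\ge cT^{2/3}.\qquad∎$$

**Remark II.5.** For rational data, (7) is a first-order statement over the reals and can therefore be decided [16].

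## III. Second-Order Averaging under Dwell Time

The hypotheses of Theorem II.3 are in force throughout this section. By Lemma II.1, $\Pi B\Pi=0$.

### A. A Normal Form

The signal $u$ is never small, but a filtered version of it is. Let $w$ and the matrix $H$, with $\Pi H=0$, solve
$$\dot w=-w+u,\qquad\dot H=AH+w(A+I)(I-\Pi),\tag{8}$$
and put $K:=w\,\Pi B(I-A)H-w^2\,\Pi BA$. Introduce coordinates $z\in\mathcal Z$ and $\theta\in\operatorname{im}A$ by
$$x=e^{wB}\tilde x+\int_0^we^{sB}b\,ds,\qquad\tilde x=z+H(Bz+b)+\theta.$$

**Lemma III.1.** *If $|w|+\|H\|=O(\delta)$ with $\delta$ small, then*
$$\dot z=w\bar b+K(Bz+b)+O\big(|w|\|\theta\|+\delta w^2(1+\|z\|)\big),\tag{9}$$
$$\dot\theta=A\theta+O\big(\delta\|\theta\|+\delta|w|(1+\|z\|)\big).\tag{10}$$
*Moreover, the following identities hold.*

*a) If $w$ and $H$ are periodic and $w$ has Fourier coefficients $\hat w(\omega)$, then the mean of $K$ is $\sum_\omega G(|\omega|)|\hat w(\omega)|^2$.*

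*b) If $H(0)=0$ and $\hat w$ is the Fourier transform of $w\mathbf 1_{[0,t]}$, then $\int_0^tK=\frac1\pi\int_0^\infty G(\omega)|\hat w(\omega)|^2d\omega$.*

*Proof.* Differentiation gives $\dot{\tilde x}=e^{-wB}Ax+w(B\tilde x+b)$. Expanding in $w$,
$$\begin{aligned}\dot{\tilde x}={}&A\tilde x+w\big[(AB-BA+B)\tilde x+(A+I)b\big]\\&+w^2\big[(\tfrac12AB^2-BAB+\tfrac12B^2A)\tilde x+(\tfrac12AB-BA)b\big]+O\big(|w|^3(1+\|\tilde x\|)\big).\end{aligned}$$
Let $\xi:=\tilde x-z$. Using $\Pi A=0$, $Az=0$ and $\Pi Bz=0$, we obtain
$$\begin{aligned}\dot z&=w\bar b+w\Pi B(I-A)\xi-w^2\Pi BA(Bz+b)+O\big(w^2\|\xi\|+|w|^3(1+\|z\|)\big),\\\dot\xi&=A\xi+w(A+I)(I-\Pi)(Bz+b)+O\big(|w|\|\xi\|+w^2(1+\|z\|)\big).\end{aligned}$$
Substituting $\xi=H(Bz+b)+\theta$ yields (9). It also yields (10), because $HB\dot z=O(\delta|w|(1+\|z\|+\|\theta\|))$.

Finally, $K$ is the product of $w$ and the output of a stable causal filter driven by $w$. The frequency response of that filter has real part
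$$-\Pi BA\big[(I-A^2)(\omega^2I+A^2)^{-1}+I\big]=G(|\omega|)$$
and odd imaginary part. Parseval's identity gives a) and b). ∎

### B. A Lower Bound for Every Switching Law

**Proposition III.2.** *For all $T\in(0,1]$ and $u\in\mathcal U_T$, every solution of (1) satisfies $\limsup_{t\to\infty}\|x(t)\|\ge c\,\rho_0(T)$.*

*Proof.* Since $\rho_0$ is bounded, it suffices to prove that $\rho_0(T)\le C\varepsilon$ whenever $\limsup\|x\|<\varepsilon$ and $\varepsilon$ is below a fixed threshold.

Subdivide the pieces of $u$ so that their lengths lie in $[T,2T]$. Move the time origin to the start of a piece after which $\|x\|\le\varepsilon$, and take $w(0)=0$ and $H(0)=0$. The function $\eta:=w-b^\top x/\|b\|^2$ satisfies $\dot\eta=-\eta+O(\varepsilon)$. Hence $w$, $H$, $z$ and $\theta$ are all $O(\varepsilon)$, and Lemma III.1 applies with $\delta=\varepsilon$.

Let $t$ be the end of a piece, let $\|\cdot\|_t$ be the norm of $L^2(0,t)$, and let $\mathcal S$ be the subspace of functions that are constant on each piece. On each piece, $\dot w$ has constant sign and $|\dot w|\ge c$. Therefore
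$$\operatorname{dist}(w,\mathcal S)\ge cT\sqrt t.\tag{11}$$
We may thus fix $t\ge1$ with $\|w\|_t\ge1$. Put $m:=\|w\|_t^2/t\le C\varepsilon^2$. Let $\nu_0$ be the probability measure on $(0,\infty)$ with density $|\hat w|^2/(\pi\|w\|_t^2)$, where $\hat w$ is the transform of $w\mathbf 1_{[0,t]}$.

*Step 1: Balance.* By (10), $\|\theta\|_t\le C\varepsilon\|w\|_t$. Also, $\int_0^t\|K\|\le C\|w\|_t^2$. Integrating (9) shows that $\int_0^tKb$ lies within $C\varepsilon\|w\|_t^2$ of $\mathbb R\bar b$. By Lemma III.1 b), $\Delta(\nu_0)\le C\varepsilon$.

*Step 2: High frequencies.* Let $w_{\rm lo}$ be the part of $w\mathbf 1_{[0,t]}$ with frequencies $|\omega|\le\varepsilon^{-1/2}$. Then $\|\dot w_{\rm lo}\|_t\le C\sqrt{\varepsilon t}$. Poincaré's inequality on each piece gives $\operatorname{dist}(w_{\rm lo},\mathcal S)\le CT\sqrt{\varepsilon t}$. By (11), $\|w-w_{\rm lo}\|_t\ge cT\sqrt t$, so
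$$\nu_0\big((\varepsilon^{-1/2},\infty)\big)\ge cT^2/m.$$

*Step 3: Low frequencies.* If $\bar b=0$, put $E:=\emptyset$. Otherwise, let $\zeta$ be $\bar b^\top z/\|\bar b\|^2$ minus the affine function of time with the same values at $0$ and $t$. Then $|\zeta|\le C\varepsilon$. By (9), $w=\dot\zeta+f$ with $\|f\|_t\le C\varepsilon\|w\|_t$.

After extension by zero, $\hat w=\mathrm i\omega\hat\zeta+\hat f$. The set $E:=\{\omega>0:|\hat f|>|\omega\hat\zeta|\}$ therefore satisfies
$$\nu_0(E)\le C\varepsilon^2,\qquad\int_{(0,\infty)\setminus E}\omega^{-2}\,d\nu_0\le\frac{4\|\zeta\|_t^2}{\|w\|_t^2}\le\frac{C\varepsilon^2}{m}.$$

*Step 4: The test measure.* Form $\nu$ by moving the mass of $E\cup(\varepsilon^{-1/2},\infty)$ to infinity. This changes the integral of $g$ by $O(\varepsilon)$. Hence
$$\Delta(\nu)\le C\varepsilon,\qquad\nu(\{\infty\})\ge cT^2/m,\qquad\mathcal W(\nu)\le C\varepsilon^2/m.$$
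Substitution in (6) gives $\rho_0(T)\le C\varepsilon$. ∎

### C. A Matching Switching Strategy

The strategy is pulse-width modulation with a duty ratio that oscillates at finitely many frequencies. These oscillations offset the drift caused by the ripple and, by Lemma II.2, also provide damping.

**Proposition III.3.** *If $\operatorname{rank}[A\ B\ b]=n$, then $\rho(T)\le C\rho_0(T)$ whenever $\rho_0(T)\le c$. If, moreover, $\mathcal Z\cap\ker B=\{0\}$, then for each such $T$ a single periodic signal in $\mathcal U_T$ achieves*
$$\|x(t)\|\le Ce^{-cT^2t}\|x(0)\|+C\rho_0(T)\qquad\text{for all }x(0)\text{ and }t\ge0.\tag{12}$$

*Proof.* Put $\varepsilon:=2\rho_0(T)\ge2T$. Choose $\nu$ with at most $n+3$ atoms whose cost in (6) is at most $\varepsilon$.

*Step 1: The signal.* Let $\tau:=2T/\min\{\lambda_1,\lambda_2\}$. Let $u_c$ be the $\tau$-periodic signal equal to $\lambda_2$ for $|t|<\lambda_1\tau/2$ and to $-\lambda_1$ on the rest of the period. Its periodic response $w_c$ under (8) has frequencies in $(2\pi/\tau)\mathbb Z\setminus\{0\}$, mean square $m_c\asymp T^2$, and $\sum|\hat w_c|\le CT$. Define $\delta^2:=m_c/\nu(\{\infty\})$, so that
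$$cT\le\delta\le C\varepsilon,\qquad\delta^2\,\mathcal W(\nu)\le C\varepsilon^2.\tag{13}$$

Take a multiple $L$ of $\tau$ in $[1/\varepsilon,2/\varepsilon]$. Move each finite atom $\omega$ of $\nu$ to the least multiple of $2\pi/L$ that is at least $\min\{\omega,\varepsilon^{-1/2}\}$. This preserves (13) and $\Delta(\nu)=O(\varepsilon)$. The finite atoms are now distinct frequencies $\omega_k\le2\varepsilon^{-1/2}$, with masses $\nu_k$.

Choose a number $\bar w=O(\delta^2)$, equal to zero if $\bar b=0$, such that
$$\bar w\,\bar b+\delta^2\int g\,d\nu=O(\varepsilon\delta^2).\tag{14}$$
Set
$$w_0(t):=\bar w+\delta\sum_k\sqrt{2\nu_k}\cos\omega_kt,\qquad u_0:=\dot w_0+w_0.$$
Then $|u_0|\le C\varepsilon^{1/2}$ and $|\ddot u_0|\le C\varepsilon^{-1/2}$. On the cell $|t-j\tau|\le\tau/2$, define
$$u(t):=\begin{cases}\lambda_2,&|t-j\tau|<(\lambda_1+u_0(j\tau))\tau/2,\\-\lambda_1,&\text{otherwise.}\end{cases}\tag{15}$$
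This signal is $L$-periodic. For small $\varepsilon$, it belongs to $\mathcal U_T$ when started at a switching instant. The estimates below do not depend on the starting instant.

*Step 2: Its spectrum.* Let $w$ and $H$ be the periodic solutions of (8), and write $w=w_0+w_c+r$. Then $\dot r=-r+(u-u_c-u_0)$. On each cell, the forcing has $L^1$ norm $O(\tau\sqrt\varepsilon)$. By the midpoint rule, its integral over the cell is $O(\tau^3\varepsilon^{-1/2})=O(\tau^2\sqrt\varepsilon)$. Hence $r=O(T\sqrt\varepsilon)$, and $w$ and $H$ are $O(\delta)$.

On the $j$th cell, $u-u_c$ consists of two pulses adjacent to $j\tau\pm\lambda_1\tau/2$. Each has signed area $\tau u_0(j\tau)/2$ and width $O(\tau\sqrt\varepsilon)$. The Fourier coefficient of $u-u_c$ at $\omega$ is therefore
$$\cos(\lambda_1\tau\omega/2)\,S(\omega)+O(|\omega|\tau\varepsilon),\qquad S(\omega):=\frac\tau L\sum_{j=1}^{L/\tau}u_0(j\tau)e^{-\mathrm i\omega j\tau}.$$
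Since $4\varepsilon^{-1/2}<2\pi/\tau$, we have $S(\omega)=\hat u_0(\omega)$ for $|\omega|\le2\varepsilon^{-1/2}$. At multiples of $2\pi/\tau$, we have $S(\omega)=\bar w$.

Subtracting $\hat u_0$ and dividing by $1+\mathrm i\omega$ gives $\hat r(0)=0$, and $\hat r(\omega)=O(T\varepsilon)$ at every frequency of $w_0+w_c$. The absolute values of the Fourier coefficients of $w_0+w_c$ sum to $O(\delta)$. Thus the terms involving $r$ contribute $O(T\varepsilon\delta+T^2\varepsilon)$ in Lemma III.1 a), and the mean of $K$ is
$$\bar K=\delta^2\int G\,d\nu+O(\varepsilon\delta^2).\tag{16}$$

For $0\le t\le L$, we also have $\int_0^tw=\tau\sum_{0\le j\le t/\tau}u_0(j\tau)+O(\delta)$. If $\bar b\ne0$, summing the geometric series and using (13) gives
$$\Big|\int_0^tw\Big|\le C\Big(|\bar w|L+\delta+\delta\sum_k\frac{\sqrt{\nu_k}}{\omega_k}\Big)\le C\varepsilon.\tag{17}$$

*Step 3: Convergence when $\mathcal Z\cap\ker B=\{0\}$.* By (14) and (16), $f:=w\bar b+Kb$ has mean $\bar f=O(\varepsilon\delta^2)$. By (17) and $L\delta^2=O(\varepsilon)$, the periodic functions
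$$\phi(t):=\int_0^t(f-\bar f),\qquad\Gamma(t):=\int_0^t(K-\bar K)B$$
are $O(\varepsilon)$. Substituting $z=(I+\Gamma)\tilde z+\phi$ in (9), with $\tilde z\in\mathcal Z$, yields
$$\dot{\tilde z}=\delta^2\Big(\int G\,d\nu\Big)B\tilde z+O\big(\varepsilon\delta^2(1+\|\tilde z\|)+\delta\|\theta\|\big).$$
As $B$ is injective on $\mathcal Z$, Lemma II.2 and (10) give, almost everywhere and for small $\varepsilon$,
$$\begin{aligned}\tfrac d{dt}\Psi(\tilde z)&\le-c\delta^2\Psi(\tilde z)+C\varepsilon\delta^2+C\delta\Psi(\theta),\\\tfrac d{dt}\Psi(\theta)&\le-c\Psi(\theta)+C\delta^2(1+\Psi(\tilde z)).\end{aligned}$$
For a large fixed $C_0$, the function $V:=\Psi(\tilde z)+C_0\delta\Psi(\theta)$ satisfies $\dot V\le-c\delta^2V+C\varepsilon\delta^2$. Hence $\|\tilde z(t)\|\le Ce^{-c\delta^2t}\|x(0)\|+C\varepsilon$. The second inequality then gives the same bound for $\theta$. Returning to $x$ proves (12).

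*Step 4: A shared kernel.* Otherwise, take $e$ and $\ell$ from Lemma II.1 b). Since $\ell g\equiv0$ and $\ell\bar b\ne0$, we can satisfy (14) with $\bar w=0$. By (17) and periodicity, the signal (15) then gives
$$\ell x(t)-\ell x(0)=\ell b\int_0^tu=O(\varepsilon)\qquad\forall t\ge0.$$
The component $x-(\ell x)e$ obeys (1) on the invariant subspace $\ker\ell$, with $b$ replaced by $b-(\ell b)e$. This replacement leaves $g$ unchanged, and $B$ is injective on $\mathcal Z\cap\ker\ell$. As $\bar w=0$ and (17) holds, Step 3 applies to this component.

If $|\ell x(0)|<|\ell b|T$, apply (15) at once. If not, first hold the mode that drives $\ell x$ to zero until it gets there. That phase lasts between $T$ and $C\|x(0)\|$, and keeps $\|x\|\le Ce^{C\|x(0)\|}\|x(0)\|$. In both cases, (2) holds with ultimate bound $C\varepsilon$. ∎

### D. Proof of Theorem II.3

If the rank condition fails, a nonzero linear function of $x$ is conserved, and $\rho\equiv\infty$. If the second condition in (7) fails, compactness gives $\rho_0\ge c$, and Proposition III.2 excludes practical stabilizability.

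Now assume (7), and take a probability measure on $[0,\infty]$ with $\Delta=0$. For small $h>0$, move its mass below $\sqrt h$ to $\sqrt h$. Then mix the result with an atom of weight $h$ at infinity. The new measure has $\Delta\le Ch$ and $\mathcal W\le1+\|\bar b\|^2/h$. Thus
$$\rho_0(T)\le Ch+T\sqrt{h^{-1}+\|\bar b\|^2h^{-2}}.$$
Taking $h=T^{1/2}$ gives $\rho_0(T)=O(T^{1/2})$. If $\bar b=0$, taking $h=T^{2/3}$ gives $\rho_0(T)=O(T^{2/3})$. Propositions III.2 and III.3 now yield $\rho\asymp\rho_0$.

Since (6) involves boundedly many atoms, $\rho_0$ is semialgebraic by the Tarski–Seidenberg theorem. A positive semialgebraic function is asymptotic, as $T\to0^+$, to a constant times a rational power of $T$ [16]. The bounds above and $\rho_0(T)\ge T$ give the stated range of $\alpha$. ∎

## IV. The Polytopic Case

Smoothness excluded a shared kernel direction that is driven only through the other states. A polytopic norm permits such a direction, with the following consequences.

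**Theorem IV.1.** *Among the systems (1) that satisfy Assumption 1 with $p=\infty$ and have $\dim\ker A=1$, the following occur.*

*a) For every rational $\alpha\in(0,1]$, there is a system with $\rho(T)\asymp T^\alpha$.*

*b) There is a family $\Sigma_\vartheta$, $\vartheta\in[0,1]$, of fixed dimension and with entries polynomial in $\vartheta$, such that $\Sigma_\vartheta$ is practically stabilizable if and only if*
$$\liminf_{q\to\infty,\ q\in\mathbb N}\ q^4\operatorname{dist}(q\vartheta,\mathbb Z)=0.\tag{18}$$

*c) Let $\varphi:(0,1]\to(0,1]$ be nondecreasing, with $\varphi(0^+)=0$ and $\inf_T\varphi(T^2)/\varphi(T)>0$. Then some member of this family has $\rho(T)\asymp\varphi(T)$.*

**Remark IV.2.** Item c) includes the orders $1/\log(1/T)$ and $1/\log\log(1/T)$. Moreover, any nondecreasing $\varphi_0:(0,1]\to(0,1]$ with $\varphi_0(0^+)=0$ lies below the admissible function $\sup_{j\ge0}2^{-j}\varphi_0(T^{2^{-j}})$. Thus $\rho$ can tend to zero arbitrarily slowly. The set defined by (18) is dense and has measure zero, so no semialgebraic criterion exists for $p=\infty$.

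### A. Step 1: Realizing Polynomial Cascades

Let $u\in\{\pm\frac12\}$. A *cascade* is a system
$$\dot\chi_1=-\chi_1+u,\qquad\dot\chi_j=-\chi_j+p_j(\chi_1,\dots,\chi_{j-1})\quad(j\ge2),$$
with finitely many polynomials $p_j$ that vanish at zero.

**Lemma IV.3.** *Given a cascade and a polynomial $P(\chi)$ with $P(0)=0$, there is a system in the class of Theorem IV.1 with the following properties.*

*a) If $\rho(T)<\varepsilon$, then some $u\in\mathcal U_T$ yields a cascade solution with $\limsup\|\chi\|_\infty<\varepsilon$ and $t^{-1}\int_0^tP(\chi)\to0$.*

*b) Let $u^\pm\in\mathcal U_T$ be periodic, with periods at most $2\pi$ made of whole pieces. If their periodic responses satisfy $\|\chi^\pm\|_\infty\le\varepsilon\le1$, and $\pm P(\chi^\pm)$ has positive mean, then $\rho(T)\le C\varepsilon$.*

*Proof.* Give each $\chi_j$ a positive integer weight exceeding that of every monomial in $p_j$. Let $\xi$ list, by increasing weight, all nonconstant monomials up to a weight large enough to include the $\chi_j$ and the monomials of $P$. Differentiation gives
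$$\dot\xi=(F+uF')\xi+uf,\qquad P=h^\top\xi,$$
where $F$ is lower triangular with diagonal entries at most $-1$, and $F'$ is strictly lower triangular. The required system has state $x=(\xi,z)$, with $\xi$ now unconstrained and $\dot z=h^\top\xi$. Its average matrix has the $z$-axis as kernel.

By triangularity, some diagonally weighted maximum norm $\|\xi\|_*=\max_jd_j|\xi_j|$ decays at rate $1/2$ along $F+sF'$ for all $|s|\le1/2$. Scale it so that $|h^\top\xi|\le\|\xi\|_*/4$. Then
$$\Psi(x):=|z|+\|\xi\|_*=\max_{j,\pm}|z\pm d_j\xi_j|$$
has derivative at most $-\|\xi\|_*/4$ along $A+sB$, which proves (3).

Two solutions $\xi$ with the same input approach each other exponentially. The monomials of a cascade solution form one such solution. This proves a).

For b), the corresponding periodic solutions satisfy $\|\xi^\pm\|_*\le C_1\varepsilon$. Call a *block* of $u^\pm$ the least number of periods over which $|\int P(\chi^\pm)|\ge3C_1\varepsilon$. A block lasts at least $12$ time units, and its partial integrals are $O(\varepsilon)$. At the start of each block, choose $u^-$ if $z\ge0$, and $u^+$ otherwise.

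Let $\xi^0$ be the response to this input from zero. By induction, $\|\xi^0\|_*\le3C_1\varepsilon$ at the start of every block. Hence $\xi^0-\xi^\pm$ contributes at most $2C_1\varepsilon$ to $z$ per block. The remaining term satisfies $\xi-\xi^0=O(e^{-t/2}\|x(0)\|)$. Apart from this integrable term, each block moves $z$ in the chosen direction by between $C_1\varepsilon$ and $C\varepsilon$.

Therefore $\|x(t)\|\le C\|x(0)\|+C\varepsilon$ at all times. Also, $\|x(t)\|\le C\varepsilon$ after a time that is uniform over bounded sets of initial states. These two properties give (2). ∎

From now on, $p_2=\chi_1$ and $y:=\chi_1-\chi_2=\dot\chi_2$. If $\|\chi\|_\infty\le1/12$, then on each piece of $u$ the derivative $\dot y$ has constant sign and $|\dot y|\ge1/4$. Consequently, for each fixed integer $j\ge1$,
$$\text{the mean of }y^{2j}\text{ over every piece is at least }cT^{2j}.\tag{19}$$

*Proof of Theorem IV.1 a).* Write $\alpha=j/k$, and take $P:=y^{2j}-\chi_2^{2k}$. Lemma IV.3 a) and (19) give $\rho(T)\ge cT^{j/k}$.

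A square wave of period $4T$ and mean $s\in[0,1/4]$ yields $y=O(T)$ and $\chi_2=s+O(T^2)$. For small $T$, the mean of $P$ is positive if $s=0$. It is negative if $s=C_2T^{j/k}$ with $C_2$ large. Lemma IV.3 b) completes the proof. ∎

### B. Step 2: Encoding Diophantine Approximation

For a real polynomial $Q(q,r)$ in $q\in\mathbb R^k$ and $r\in\mathbb R$, define
$$\psi_\kappa(\Lambda):=\min\Big\{1,\ \inf\big\{|r|:\ |Q(q,r)|\le\kappa\ \text{for some }q\in\mathbb Z^k,\ \|q\|_\infty\le\Lambda\big\}\Big\}.$$
The next result, proved in the Appendix, converts these quantities into ultimate bounds.

**Proposition IV.4.** *For every $Q$, there is a system in the class of Theorem IV.1 such that, for small $T$,*
$$c\,\psi_2(T^{-C})\le\rho(T)\le C\big(\psi_0(T^{-c})+T^c\big),$$
*where the upper bound requires $\psi_0(T^{-c})<1/8$. For $Q$ of bounded degree and coefficients, the dimension can be fixed and the entries taken polynomial in the coefficients.*

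*Proof of Theorem IV.1 b) and c).* Take
$$Q(q_1,q_2,r):=(1+q_1^2)\big(r-q_1^8(q_1\vartheta-q_2)^2\big)-3.$$
Both $\psi_0$ and $\psi_2$ lie between $\psi$ and $3\psi$, where
$$\psi(\Lambda):=\min_{q\in\mathbb Z,\ 0\le q\le\Lambda}\Big[q^8\operatorname{dist}(q\vartheta,\mathbb Z)^2+\frac1{1+q^2}\Big].$$
This function tends to zero exactly when (18) holds, which proves b).

For c), the hypotheses imply $\varphi(T^a)\asymp\varphi(T)$ for each fixed $a>0$. They also imply $\varphi(T)\ge c(\log(1/T))^{-C}$ for small $T$.

Define the continued fraction of $\vartheta$ recursively. If $q_j$ is the current denominator, let the next partial quotient be the least integer not below $q_j^3/\sqrt{\varphi(1/q_j)}$. Then $q_{j+1}\asymp q_j^4/\sqrt{\varphi(1/q_j)}$, and $q_{j+1}\le q_j^5$ for large $j$.

We use two standard facts [17]: $\operatorname{dist}(q_j\vartheta,\mathbb Z)\asymp1/q_{j+1}$, and no $q$ with $1\le q<q_{j+1}$ gives a smaller distance. Hence
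$$q^8\operatorname{dist}(q\vartheta,\mathbb Z)^2\ge c\,\varphi(1/q_j)\qquad\text{for }q_j\le q<q_{j+1},$$
with a matching upper bound at $q=q_j$. It follows that $\psi(\Lambda)\asymp\varphi(1/\Lambda)$ as $\Lambda\to\infty$. Proposition IV.4 gives $\rho\asymp\varphi$. ∎

## V. Examples

### A. The Three Cases of Corollary II.4

Consider (1) with $\lambda_1=\lambda_2=1/2$ and
$$A=\begin{bmatrix}-1&0&0\\0&-2&0\\0&0&0\end{bmatrix},\qquad B=\begin{bmatrix}0&0&1\\0&0&1\\-1&-1&0\end{bmatrix},\qquad b=\begin{bmatrix}1\\-\kappa\\0\end{bmatrix}.$$
Since $B$ is skew-symmetric, Assumption 1 holds with $p=2$ and $R=I$. The rank condition holds and $\bar b=0$. The pair $(A,b)$ is not stabilizable, and the kernel is not shared. The kernel coordinate of $g$ is
$$g(\omega)=-1+2\kappa\,\frac{1+\omega^2}{4+\omega^2},$$
which varies monotonically from $\kappa/2-1$ to $2\kappa-1$. Corollary II.4 gives the following classification.

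| Parameter | Optimal ultimate bound |
|---|---|
| $1/2\le\kappa<2$ | $\rho(T)\asymp T$ |
| $\kappa=2$ | $\rho(T)\asymp T^{2/3}$ |
| $\kappa<1/2$ or $\kappa>2$ | bounded away from zero |

The first row cannot be obtained by moving to a nearby equilibrium with a Hurwitz average. For every constant $u\ne0$, the equilibrium of the averaged dynamics has $x_3=(\kappa-2)/3$.

### B. The Exponent $1/2$ Is Attained

Take $\kappa=2$ and append the state $\dot x_4=u$. Then Assumption 1, $\Pi B\Pi=0$ and (7) still hold. In the standard basis, $\bar b=e_4$ and $g(\omega)=3\omega^2(4+\omega^2)^{-1}e_3$.

For every $\nu$, we have $\nu(\{\infty\})\le\Delta(\nu)/3$. By Jensen's inequality,
$$\mathcal W(\nu)\ge\frac34\int\frac{d\nu}{\|g\|}\ge\frac3{4\Delta(\nu)}.$$
Hence $\rho_0(T)\ge\inf_{d>0}(d+3T/(2d))=\sqrt{6T}$. Theorem II.3 gives $\rho(T)\asymp T^{1/2}$, so both endpoints of its range of exponents occur.

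## VI. Conclusion

For two-mode systems satisfying the weak $p$-norm inequality (3) with $1<p<\infty$ and $\Pi B\Pi=0$, we characterized practical stabilizability and determined the order of the optimal ultimate bound. The order is a rational power of the dwell time and is attained by an explicit modulation scheme. Under the same inequality with a polytopic norm, the optimal bound can decay arbitrarily slowly. In particular, the smoothing of polytopic certificates in [6] does not extend to (3) when the average is singular.

The cases of more than two modes, and of even $p$ with $\Pi B\Pi\ne0$, remain open.

## Appendix: Proof of Proposition IV.4

The construction allows $z$ to decrease on average only if auxiliary signals encode an integer point at which $Q$ is small. The decrease must then outweigh the ripple (19).

### A. A Polynomial Test for Integers

Let $d:=\deg Q+3$, where any upper bound on the degree may be used. Consider
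$$s=(a,X_1,\dots,X_k,Y_1,\dots,Y_k,W_0,\dots,W_k)\in\mathbb R^m,\qquad m:=4k+3,$$
where the $W_j$ are complex. Put $X:=(X_1,\dots,X_k)$, $X_0:=a$ and $N:=\sum_{j=0}^kX_j^2$. The *quadratic residuals* are
$$a\dot W_j-\mathrm iX_jW_j,\qquad|W_j|^2-a^2\qquad(0\le j\le k),$$
$$a\operatorname{Im}W_j-Y_j\operatorname{Im}W_0\qquad(1\le j\le k),$$
together with the time derivatives of the last two families. Let $\mathcal R(s,\dot s)$ be the sum of their squared moduli, and define
$$\mathcal E(s,\dot s):=N^{d-1}\sum_{j=0}^k\dot X_j^2+N^{d-2}\mathcal R,\qquad\mathcal G(s,r):=a^{2d}\big(1-Q(X/a,r)^2\big).$$
Both are polynomials, homogeneous of degree $2d$ in $(s,\dot s)$.

**Lemma A.1.** *There is $M\ge2$, uniform over $Q$ of bounded degree and coefficients, with the following property. If $s$ is a $C^1$ curve, $|r|\le1$, and*
$$\mathcal G(s(t),r)>\frac M{10}\int_t^{t+10}\mathcal E(s,\dot s),\tag{20}$$
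*then $a(t)\ne0$, and some $q\in\mathbb Z^k$ satisfies $\|q-X(t)/a(t)\|_\infty\le1$ and $|Q(q,r)|\le2$.*

*Proof.* Since $\mathcal G>0$, we have $a(t)\ne0$. By homogeneity, assume $a(t)=1$. Then $|Q(X(t),r)|<1$ and $\int\mathcal E\le10/M$. Put $\Lambda:=\sqrt{N(t)}\ge1$ and $\eta:=\Lambda^{2-d}/\sqrt M$.

Because $|\frac d{dt}N^{d/2}|\le d\sqrt{\mathcal E}$, a large $M$ ensures $N^{d/2}\ge\Lambda^d/2$ on the whole interval. Each $\dot X_j$ and each quadratic residual therefore has $L^2$ norm $O(\eta)$. It follows that, uniformly on the interval,
$$X_j=X_j(t)+O(\eta),\qquad|W_j|=1+O(\eta),\qquad a\operatorname{Im}W_j-Y_j\operatorname{Im}W_0=O(\eta).$$
The last two estimates use the bounds on the differentiated residuals.

Let $\phi_j$ be a continuous argument of $W_j$. The first family of residuals gives
$$\phi_j(t'')-\phi_j(t')=X_j(t)(t''-t')+O(\Lambda\eta),$$
with error $O(\eta)$ for $j=0$. Since $10>2\pi$, the phase $\phi_0$ meets two consecutive multiples of $\pi$, at times with $t''-t'=\pi+O(\eta)$. At both times $\operatorname{Im}W_0=0$, so each $\phi_j$ is within $O(\eta)$ of $\pi\mathbb Z$.

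Hence $X(t)$ is within $O(\Lambda\eta)$ of a nearest integer vector $q$. For large $M$,
$$|Q(q,r)-Q(X(t),r)|\le C\Lambda^{\deg Q}\eta\le C/\sqrt M\le1.\qquad∎$$

### B. The System and the Lower Bound

Extend the cascade $(\chi_1,\chi_2)$ by
$$\dot v_j'=-v_j'+y^{6j+3},\qquad\dot v_j=-v_j+v_j'\qquad(0\le j\le m).$$
Set $s_j:=v_jv_0^{2(m-j)}$ for $1\le j\le m$, and $D:=6m+3$. Both $s$ and $\dot s$ are polynomials in the cascade state. Apply Lemma IV.3 to
$$P:=M\mathcal E(s,\dot s)-\mathcal G(s,\chi_2)+y^{2dD+2}.$$
For fixed $k$, $d$ and $M$, only the row $h^\top$ depends on $Q$, and it does so polynomially.

Let $\Lambda:=T^{-D-1}$, and suppose $\rho(T)<\psi_2(\Lambda)/12$. Take the solution given by Lemma IV.3 a). For large $t$, it satisfies $\|s\|_\infty\le1$ and $|\chi_2|<\psi_2(\Lambda)$. Whenever (20) holds with $r=\chi_2(t)$, the resulting integer vector must satisfy $\Lambda<\|q\|_\infty\le2/|a(t)|$. Since $\mathcal G\le a^{2d}$, we obtain, for all large $t$,
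$$\mathcal G(s(t),\chi_2(t))\le\frac M{10}\int_t^{t+10}\mathcal E+(2/\Lambda)^{2d}.$$
Averaging and using (19) gives $0\ge cT^{2dD+2}-(2T^{D+1})^{2d}$. This is false for small $T$, which proves the lower bound.

### C. The Upper Bound

Let $S:\mathbb R\to\mathbb R^m$ be smooth and $2\pi$-periodic, and let $|r|\le1/8$. We construct a signal for which $s$ is close to a small multiple of $S$, and $\chi_2$ is close to $r$. Put $S_0:=1$ and
$$\mu(t):=\big(0,\ (S_j+2\dot S_j+\ddot S_j)_{j=0}^m\big),\qquad\Phi(\upsilon):=(\upsilon,\upsilon^3,\upsilon^9,\dots,\upsilon^D).$$
The set $\Phi([-1,1])$ is symmetric and spans $\mathbb R^{m+2}$, so its convex hull contains a neighborhood of zero. By scaling, $\mu$ takes values in $\operatorname{conv}\Phi([-U,U])$ for $U:=C(1+\|S\|_{C^2})$. Let $J:=\lceil T^{-1/5}\rceil$, and assume $U\le J^c$ with $c$ small.

Divide $[0,2\pi]$ into $J$ equal cells. On each cell, Carathéodory's theorem gives a step function $\upsilon$, with at most $m+3$ steps and values in $[-U,U]$, such that $\int\Phi(\upsilon)=\int\mu$. Extend it periodically, and replace it by its moving average over windows of length $J^{-2}$. This changes it on a set of measure $O(1/J)$ per period.

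The new function $\upsilon$ has zero mean and satisfies $|\dot\upsilon|\le2UJ^2$. The integral of $\Phi(\upsilon)-\mu$ over any interval of length at most $2\pi$ is $O(U^D/J)$.

Let $\eta:=J^{-3}$. The input
$$u_0:=r+\eta\int_0^t\upsilon+2\eta\upsilon+\eta\dot\upsilon$$
has periodic response $y=\eta\upsilon$, and $|u_0|\le1/4$ for small $T$. Divide the period again, into cells of length between $4T$ and $8T$. On each, replace $u_0$ by one piece of value $1/2$ and one of value $-1/2$, with the same total integral. The resulting signal lies in $\mathcal U_T$, and the periodic responses $\chi_1,\chi_2$ change by $O(T)$.

Thus $y/\eta=\upsilon+O(J^{-2})$ and $\chi_2=r+O(U/J)$. Passing through the two linear filters gives
$$\eta^{-6j-3}(v_j,\dot v_j)=(S_j,\dot S_j)+O(U^D/J).$$
Hence $\eta^{-D}(s,\dot s)=(S,\dot S)+O(U^C/J)$. By homogeneity,
$$P=\eta^{2dD}\big[M\mathcal E(S,\dot S)-\mathcal G(S,r)+O(U^C/J)\big],\qquad\|\chi\|_\infty\le|r|+CT^{1/5}.\tag{21}$$

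Suppose now that $Q(q,r)=0$, with $q\in\mathbb Z^k$, $\|q\|_\infty\le\Lambda$ and $\Lambda\ge1$. Choose $S$ with components
$$a=1,\quad X=q,\quad W_0=e^{\mathrm it},\quad W_j=e^{\mathrm iq_jt},\quad Y_j=\frac{\sin q_jt}{\sin t}.$$
These are trigonometric polynomials, and $\|S\|_{C^2}\le C\Lambda^3$. Moreover, $\mathcal E=0$ and $\mathcal G=1$. If $\Lambda=T^{-c}$ with $c$ small, (21) gives a signal $u^-$ along which $P<0$.

For $u^+$, take $r=0$, $a=1$, and all other components of $S$ equal to zero. Then $\mathcal E\ge1$ and $\mathcal G\le1$, so $P>0$. Lemma IV.3 b) gives $\rho(T)\le C(|r|+T^{1/5})$, with $r$ the value used for $u^-$. Taking the infimum over admissible pairs $(q,r)$ completes the proof. ∎
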